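\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\bx}{\bar x}
\newcommand{\hK}{\widehat K}
\newcommand{\hP}{\widehat P}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\cS}{\overline{\Sigma^*}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{Optimal exploitation of renewable resource stocks:\\
Sufficiency and uniqueness for concave growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}
We solve the fishery problem of Clark, Clarke and Munro, in which investment is
irreversible and may be impulsive. The growth function $F$ is concave and $C^2$.
The catch per unit effort $b$ is concave, $C^2$ and increasing, with $Fb'/b$
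nonincreasing; this includes the classical case $b(x)=x$. All rates and costs
are positive, and investment pays at the carrying capacity. Under these
conditions every initial state has exactly one optimal process. It is determined
by two monotone switching curves and contains at most two investment pulses.
The value function is continuously differentiable.

This removes three structural conditions from the theorem of Baumeister and
Leit\~ao, proves their hypothesis that the jump curve is a global graph, and
supplies the verification that they left open. Concavity cannot simply be
dropped: for $b(x)=x$ and $F''<0$, perturbations of $F$ that are arbitrarily
small in $C^1$ can destroy the continuous jump curve.

\section{Introduction}

\subsection{Description of the model}

A single owner harvests a fish stock with a fleet that can be enlarged at any
time but cannot be sold. The model has the following ingredients.
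\begin{itemize}
\item The stock $x(t)\in[0,\bx]$ has natural growth $F(x)$, and $\bx$ is the
      carrying capacity.
\item The capital $K(t)$ depreciates at rate $\gamma$. New capital costs $r$ per
      unit, and purchases are recorded by a measure $\mu$.
\item The effort $E(t)\in[0,K(t)]$ costs $c$ per unit and yields the catch
      $Eb(x)$, which is sold at price $p$.
\item Profits are discounted at rate $\delta$.
\end{itemize}
The papers \cite{CCM} and \cite{BL} treat the case $b(x)=x$.

\subsection{The optimal control problem}

For $(x_0,K_0)\in\Omega:=(0,\bx]\times[0,\infty)$ we consider
\[
\mathcal P(x_0,K_0)\quad\left\{\begin{array}{l}
\text{maximize }\displaystyle
\Pi=\int_0^\infty e^{-\delta t}(pb(x)-c)E\,dt
      -r\int_{[0,\infty)}e^{-\delta t}\mu(dt)\\[2ex]
\text{subject to }\ \dot x=F(x)-Eb(x),\quad x(0)=x_0,\quad 0\le E\le K,\\[1ex]
\phantom{\text{subject to }}\ dK=-\gamma K\,dt+\mu(dt),\quad K(0-)=K_0 .
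\end{array}\right.
\]
Here $E$ is measurable, $\mu\ge0$ is a locally finite Borel measure, and $K$ is
right continuous. A stock that reaches $0$ stays there. The discounted catch is
bounded because $Eb(x)=F(x)-\dot x$, so $\Pi\in[-\infty,\infty)$ is well
defined. Its supremum is denoted by $V(x_0,K_0)$. For $b(x)=x$ and $E=uK$, the
functional minimized in \cite{BL} is $-\Pi$.

Put $\kappa=\delta+\gamma$ and $c_*=c+\kappa r$, and define on $(0,\bx]$
\[
f=\frac Fb,\qquad a=\delta-F',\qquad \theta=\frac{Fb'}{b},\qquad g=a+\theta,
\qquad \psi=pab-cg .
\]
We assume:
\begin{itemize}
\item[(H1)] $F\in C[0,\bx]\cap C^2(0,\bx]$ is concave, $F(0)=F(\bx)=0$, and
            $F>0$ on $(0,\bx)$.
\item[(H2)] $b\in C[0,\bx]\cap C^2(0,\bx]$ is concave, $b(0)=0$, $b'>0$, and
            $\theta$ is nonincreasing.
\item[(H3)] $\delta,\gamma,c,r>0$ and $pb(\bx)>c_*$.
\end{itemize}

\begin{remark}
Condition (H1) admits logistic and Gompertz growth. It makes $F(x)/x$
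nonincreasing, so $\theta$ is nonincreasing whenever $xb'/b$ is. Thus (H2) holds
for $b(x)=x$, for $b(x)=x^\beta$ with $0<\beta<1$, and for $b(x)=x/(1+\alpha x)$
with $\alpha>0$.
\end{remark}

\begin{lemma}\label{l:levels}
The set $\{a>0\}$ is an interval $(x_\delta,\bx]$. On it $g>0$, and
$\varphi:=\psi/g$ is strictly increasing. There are unique points $\tx<x^*$ in
$(x_\delta,\bx)$ with $\varphi(\tx)=0$ and $\varphi(x^*)=\kappa r$. Moreover,
\begin{equation}\label{e:psi}
\psi(x)>0\ \text{ if }x>\tx,\qquad
\psi(x)<0\ \text{ if }x<\tx\text{ and }pb(x)>c .
\end{equation}
\end{lemma}

\begin{proof}
The function $a$ is nondecreasing and $a(\bx)>0$. On $(x_\delta,\bx]$ we have
$\varphi+c=pb/(1+\theta/a)$, which is strictly increasing and equals $pb(\bx)$
at $\bx$. It tends to $0$ as $x\downarrow x_\delta$, because $b\to0$ if
$x_\delta=0$ and $\theta/a\to\infty$ otherwise. This gives $\tx$, $x^*$, and
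\eqref{e:psi} for $x>x_\delta$. For $x\le x_\delta$ use $\psi=a(pb-c)-c\theta$.
\end{proof}

We write $K^*=f(x^*)$, $P^*=(x^*,K^*)$, $\Sigma^*=\{x^*\}\times[0,K^*)$ and
$\cS=\Sigma^*\cup\{P^*\}$.

\subsection{Earlier approaches}

The form of the optimal policy for $b(x)=x$ is due to Clark, Clarke and Munro
\cite{CCM}. So is the plan of computing its return and checking a
Hamilton--Jacobi--Bellman inequality. Baumeister and Leit\~ao
\cite[Section~1.3]{BL} find that verification incomplete, in particular as
regards differentiability and the treatment of impulses, and pose it as an open
problem.

Their own main result \cite[Theorem~27]{BL} derives the shape of the optimal
trajectories from a maximum principle. Besides (H3), $b(x)=x$, $F\in C^3$ and
$F''<0$, it assumes the following, where $\psi_*=\psi-\kappa rg$.
\begin{itemize}
\item[(V4)] Each of $\psi$ and $\psi_*$ has one zero, where it turns from
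            negative to positive.
\item[(V5)] $\psi'>0$ on $(0,\tx)$ and $\psi_*'>0$ on $(\tx,\bx)$.
\item[(V6)] $g'>0$.
\item[(G)]  The jump curve is a graph over all of $[x^*,\bx]$ (in their
            notation, $x_s=\bx$).
\end{itemize}
They obtain the graph property only near $x^*$, and report having no reasonable
condition that implies (G). Condition (V5) is also a serious restriction. In
their setting $\psi'(0+)=p(\delta-F'(0))+\frac c2F''(0)$, so (V5) forces the
discount rate to exceed the intrinsic growth rate $F'(0)$, even for logistic
growth.

Theorem~\ref{t:main} below assumes none of (V4), (V5), (V6), (G). It also proves
sufficiency, uniqueness and $V\in C^1$, and it allows nonlinear $b$. We know of
no earlier result that removes these assumptions. The verification theorem in
\cite{BLS} needs a compact control set, and \cite{SSH} studies a different model
with convex investment costs.

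We follow the plan of \cite{CCM}. From \cite{BL} we take the switch functions
$z$ and $\la$, their backward integration and linearization, and the names of
the curves. The main new ingredient is Lemma~\ref{l:key}, which determines the
signs of the derivatives of $z$ and $\la$ even when a trajectory enters the zone
$F'>\delta$.

\subsection{Outline of the paper}

Section~\ref{s:switch} proves that the switch functions are monotone.
Section~\ref{s:curves} uses this to construct the switching curves and a $C^1$
solution of the Hamilton--Jacobi--Bellman equation. Section~\ref{s:opt} contains
the main theorem. The Appendix gives the counterexample for nonconcave growth.

\subsection{Interpretation of the main results}

The policy uses a stock threshold $\sigma(K)$, which increases strictly up to a
capital level $\hK$ and equals $\tx$ from there on. It also uses a target fleet
$h_s(x)$, defined for $x\ge x^*$, which increases strictly from $h_s(x^*)=K^*$.
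In the state $(x,K)$ the only optimal action is the following.
\begin{description}
\item[Case 1:] $(x,K)=P^*$. Use the whole fleet and replace what depreciates.
\item[Case 2:] $x\ge x^*$ and $K<h_s(x)$. Enlarge the fleet at once to $h_s(x)$.
\item[Case 3:] $x<\sigma(K)$. Neither fish nor invest.
\item[Case 4:] $x=\tx$ and $K>\hK$. Do not invest, and use just enough of the
               fleet to keep the stock constant.
\item[Case 5:] All other states. Use the whole fleet and do not invest.
\end{description}
These rules lead to $P^*$ in finite time.

\section{The switch functions}\label{s:switch}

An \emph{arc} is a solution in $\Omega$ of the full-effort system
\[
\dot x=F(x)-Kb(x),\qquad \dot K=-\gamma K .
\]
Along an arc,
\begin{equation}\label{e:xdd}
\ddot x=(F'-Kb')\dot x+\gamma Kb .
\end{equation}
Apart from the rest point $(\bx,0)$, it follows that $\dot x(t_0)\ge0$ implies
$\dot x>0$ for all $t>t_0$. In particular an arc meets $\cS$ at most once.

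Most sign arguments below rest on variation of constants: if
$\dot y=\alpha y-\beta$, then
\begin{equation}\label{e:voc}
y(t)=e^{-\int_t^T\alpha}\,y(T)+\int_t^Te^{-\int_t^s\alpha}\,\beta(s)\,ds .
\end{equation}

Let $A$ be the set of points $P\in\Omega$ whose arc reaches $\Sigma^*$ at some
time $T=T(P)\ge0$. On $A$ put
\begin{equation}\label{e:S}
S(P)=\int_0^Te^{-\delta t}(pb(x)-c)K\,dt
+e^{-\delta T}\Big(rK(T)+\frac{(pb(x^*)-c_*)K^*}{\delta}\Big).
\end{equation}
This is the profit from following the arc, jumping to $P^*$ and staying there.
Arcs cross $\Sigma^*$ transversally. Hence $A\setminus\Sigma^*$ is open in
$\Omega$, and $T$ and $S$ are $C^2$ on $A$. At boundary points, smoothness
always means that a smooth local extension exists.

We define
\[
\rho=S_x,\qquad \la=S_K,\qquad z=b(p-\rho)-c,\qquad Q=S_{xx}.
\]
Then $z_x=b'(p-\rho)-bQ$ and $z_K=-b\la_x$. Along arcs
$\dot S=\delta S-(pb-c)K$, that is,
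\begin{equation}\label{e:pde}
\delta S=F\rho+Kz-\gamma K\la=(pb-c)f+(K-f)z-\gamma K\la .
\end{equation}

Suppose that $w$ and $R$ are $C^1$ functions of $(x,K)$ with $\dot w=R$ along
arcs. Differentiating the integrated identity with respect to the initial point
shows that $w_x$ and $w_K$ are $C^1$ along arcs, with
\begin{equation}\label{e:rule}
\ddt w_x=R_x-(F'-Kb')w_x,\qquad \ddt w_K=R_K+bw_x+\gamma w_K .
\end{equation}
Taking $w=S$ and using the definition of $z$, we obtain
\begin{equation}\label{e:adj}
\dot\rho=(a+Kb')\rho-pKb',\qquad \dot z=gz-\psi,\qquad \dot\la=\kappa\la-z .
\end{equation}
For $x>x_\delta$ the last two equations can be written as
\begin{equation}\label{e:shift}
\ddt(z-\kappa r)=g(z-\kappa r)-g(\varphi-\kappa r),\qquad
\ddt(\la-r)=\kappa(\la-r)-(z-\kappa r).
\end{equation}
Taking $w=\rho,z,\la$ in \eqref{e:rule} gives
\begin{align}
\dot Q&=(a-F'+2Kb')Q-F''\rho-Kb''(p-\rho),\label{e:Q}\\
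\ddt z_x&=(g-F'+Kb')z_x-G,\qquad G:=pab'-F''b\rho-(z+c)\theta',\label{e:zx}\\
\ddt\la_x&=(\kappa-F'+Kb')\la_x-z_x,\qquad
\ddt\la_K=(\kappa+\gamma)\la_K+2b\la_x .\label{e:lx}
\end{align}

\begin{lemma}\label{l:term}
On $\Sigma^*$ we have
\[
\la=r,\qquad z=\kappa r,\qquad \rho=p\theta/g,\qquad FQ=a\rho,\qquad
z_x=\la_x=\la_K=0 .
\]
Furthermore, $\rho>0$ on $A$.
\end{lemma}

\begin{proof}
By \eqref{e:S}, $\la=r$ on $\Sigma^*$. Then \eqref{e:pde} reduces to
$(K-K^*)(z-\kappa r)=0$. Differentiation along $\Sigma^*$ gives $\la_K=0$ and
$z_K=0$, hence $\la_x=0$. Next, $z_x\dot x=\dot z=0$ by \eqref{e:shift}, so
$z_x=0$. From $z=\varphi(x^*)$ we get $p-\rho=pa/g$. Therefore
$\rho=p\theta/g>0$, and $z_x=0$ gives $FQ=\theta(p-\rho)=a\rho$. Positivity of
$\rho$ on $A$ follows from \eqref{e:adj} and \eqref{e:voc}.
\end{proof}

Since $\rho>0$, the inequality $z\ge0$ implies $pb>c$. This allows us to use
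\eqref{e:psi}.

\begin{lemma}\label{l:sign}
Let $P=(x_0,K_0)\in A$.
\begin{itemize}
\item[(a)] If $\tx\le x_0\le x^*$ and $K_0\le f(x_0)$, then $z(P)>0$.
\item[(b)] If $x_0\le\tx$ and $z(P)\ge0$, then $z>0$ along the arc for
           $0<t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The stock rises along the arc, so $\psi\ge0$ on it. Apply \eqref{e:voc} with
$z(T)=\kappa r$.

(b) Let $t_1$ be the time at which $x=\tx$ and $\dot x\ge0$. Part (a) covers
$[t_1,T]$. Suppose $t_1>0$, so that $x<\tx$ on $(0,t_1)$. By \eqref{e:psi},
$\psi(x(t))<0$ for small $t>0$, and hence $z>0$ for such $t$. At any zero of $z$
in $(0,t_1)$ we would have $\dot z=-\psi>0$, which is impossible at the first
one.
\end{proof}

If the source term $G$ in \eqref{e:zx} were positive, the next lemma would be
immediate. However, $G$ contains the term $pab'$, which is negative where
$F'>\delta$. We show that an arc can visit this zone only if $Q\le0$ at its
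initial point, and in that case \eqref{e:zx} is not needed.

\begin{lemma}\label{l:key}
Let $P\in A\setminus\Sigma^*$, and suppose that $z\ge0$ along its arc on
$[0,T]$. Then at $P$
\[
z_x>0,\qquad z_K<0,\qquad \la_x>0,\qquad \la_K<0 .
\]
\end{lemma}

\begin{proof}
It suffices to prove $z_x(t_0)>0$ for every $t_0\in[0,T)$. The other
inequalities then follow from \eqref{e:lx}, \eqref{e:voc}, Lemma~\ref{l:term}
and $z_K=-b\la_x$.

Along the arc $0<\rho<p$. If $Q(t_0)\le0$, then $z_x=b'(p-\rho)-bQ>0$ at $t_0$.

Now let $Q(t_0)>0$. Since $F$ and $b$ are concave, \eqref{e:Q} gives $Q>0$ on
$[t_0,T]$. Let $t_1$ minimize $x$ on $[t_0,T]$. On $[t_1,T]$ we have
$\dot x\ge0$, and hence
\[
v:=Q\dot x/\rho\ge0 .
\]
From \eqref{e:xdd}, \eqref{e:adj}, \eqref{e:Q} and $\ddt a(x)=-F''\dot x$ we
compute
\[
\frac{d}{dt}\big(v-a(x)\big)
=\frac K\rho\Big(pb'v-b''(p-\rho)\dot x+\gamma bQ\Big)\ge0
\qquad\text{on }[t_1,T].
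\]
At time $T$, Lemma~\ref{l:term} gives $v\le FQ/\rho=a$. Therefore
\[
a(x(t_1))\ge v(t_1)\ge0 .
\]
As $a$ is nondecreasing and $x(t_1)$ is the minimal stock, $a(x(t))\ge0$ on all
of $[t_0,T]$. Thus $G\ge pab'\ge0$ on $[t_0,T]$, and $G>0$ near $T$. Since
$z_x(T)=0$, equations \eqref{e:zx} and \eqref{e:voc} yield $z_x(t_0)>0$.
\end{proof}

\section{Construction of the switching curves}\label{s:curves}

Lemmas~\ref{l:sign}(b) and~\ref{l:key} together show that
\begin{equation}\label{e:zero}
z_x>0>z_K\quad\text{at every zero of $z$ in }A\cap\{x\le\tx\}.
\end{equation}

\begin{lemma}\label{l:sigma}
There are $\hK>f(\tx)$ and a $C^1$ function $\sigma:[0,\hK]\to(0,\tx]$, with
$\sigma'>0$ and $\sigma(\hK)=\tx$, such that the curve
$\Sigma_0=\{(\sigma(K),K):0\le K\le\hK\}$ lies in $A$ and $z=0$ on it. Moreover,
\begin{equation}\label{e:trans}
F-Kb+\gamma K\sigma'>0\quad\text{on }\Sigma_0\cap\{K<\hK\}.
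\end{equation}
Arcs starting on $\Sigma_0$ remain in $\{x\ge\sigma(K)\}$.
\end{lemma}

\begin{proof}
The segment $(0,x^*]\times\{0\}$ lies in $A$. On it $z<pb-c<0$ for small $x$,
while $z(\tx,0)>0$ by Lemma~\ref{l:sign}(a). Choose a zero
$\sigma(0)\in(0,\tx)$. By \eqref{e:zero} and the implicit function theorem, it
continues to a $C^1$ curve of zeros $x=\sigma(K)$ in $A\cap\{x<\tx\}$, with
$\sigma'>0$. Let $[0,\hK)$ be the maximal interval of this continuation.

On the curve we have
\[
0<-\psi=\dot z=z_x\,(F-Kb+\gamma K\sigma'),
\]
which proves \eqref{e:trans}. If $\hK$ were infinite, \eqref{e:trans} would give
$\sigma'\ge b(\sigma(0))/(2\gamma)$ for large $K$, although $\sigma$ is bounded.
So $\hK<\infty$. Put $\hP=(\sigma(\hK-),\hK)$.

The left side of \eqref{e:trans} is $\ddt(x-\sigma(K))$. Hence arcs starting on
the curve satisfy $x\ge\sigma(K)\ge\sigma(0)$ for all $t>0$. By continuous
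dependence, so does the arc from $\hP$. Since $K\to0$ and $F$ has a positive
minimum on $[\sigma(0),x^*]$, this arc reaches $x^*$. It arrives from the left,
so $\dot x>0$ there by \eqref{e:xdd}. Thus $\hP\in A$, and $z(\hP)=0$ by
continuity.

By \eqref{e:zero} the curve of zeros extends through $\hP$ as a $C^1$ graph with
$\sigma'>0$. Maximality therefore forces $\sigma(\hK)=\tx$. Finally,
$\hK>f(\tx)$ by Lemma~\ref{l:sign}(a).
\end{proof}

Set $\sigma(K)=\tx$ for $K\ge\hK$, and $\tS=\{\tx\}\times[\hK,\infty)$.

Let $\Gamma_1$ and $\Gamma_3$ be the arcs ending at $P^*$ and at
$\hP=(\tx,\hK)$, traced backwards. On both, $\dot x<0$ before the end point.
Since $K$ grows exponentially in reversed time, both reach $x=\bx$. They are
therefore graphs of continuous, strictly increasing functions $h_1$ on
$[x^*,\bx]$ and $h_3$ on $[\tx,\bx]$. We have $h_3>f$, and $h_1>f$ except at
$x^*$. As $h_3(x^*)>K^*$ and distinct arcs do not meet, $h_3>h_1$ on
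$[x^*,\bx]$. Define
\begin{align*}
M&=\{x\le\sigma(K)\},&
N&=\{x\ge\sigma(K)\}\setminus\{x>x^*,\ K<h_1(x)\},\\
N_2&=\{x\ge\tx,\ K\ge h_3(x)\},&
N_1&=\overline{N\setminus N_2}.
\end{align*}
We keep the function \eqref{e:S} only on the compact set $N_1$, and define $S$
anew on $N_2$ and $M$. The symbols $\rho,\la,z$ keep their meaning in terms of
$S$.

\begin{lemma}\label{l:N1}
Arcs starting in $N_1$ stay there until they reach $\cS$, and
$N_1\setminus\Gamma_1\subset A$. The functions $S,\rho,\la$ extend continuously
to $N_1$, and:
\begin{itemize}
\item[(a)] $\rho,\la>0$ on $N_1$, and $z>0$ on $N_1\setminus\Sigma_0$;
\item[(b)] $\la_x>0>\la_K$ on $N_1\setminus(\Gamma_1\cup\Sigma^*)$;
\item[(c)] $\la>r$ on $\Gamma_1\setminus\{P^*\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apart from $\cS$, the boundary of $N_1$ consists of three pieces of arcs
($\Gamma_1$, $\Gamma_3$ and a segment of $K=0$), a segment of $x=\bx$ on which
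$\dot x<0$, and $\Sigma_0$. By Lemma~\ref{l:sigma}, an arc can leave $N_1$ only
through $\cS$. After a time independent of the initial point,
$K<\frac12\min_{[\sigma(0),x^*]}f$. From then on, an arc still in $N_1$ has
$x\le x^*$ and $\dot x$ bounded below by a positive constant. So $\cS$ is
reached at a uniformly bounded time $T$. Only the points of $\Gamma_1$ arrive at
$P^*$.

An arc meets $\cS$ only once, so the bounded function $T$ has a closed graph and
is continuous on $N_1$. The terminal values of $S,\rho,\la$ extend continuously
to $\cS$. Backward integration now gives the continuous extensions.

(a) Let $K\le\hK$. On the segment $[\sigma(K),\tx]\times\{K\}$, the function $z$
vanishes at the left end, and $z_x>0$ at each zero by \eqref{e:zero}. Hence
$z>0$ on the rest of the segment. From a point with $x>\tx$, follow the arc
until it first meets $x=\tx$ or $\cS$. There $z\ge0$, and before that $\psi>0$.
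So $z>0$ at the initial point by \eqref{e:voc}. The same formula gives
$\rho,\la>0$.

(b) This follows from (a) and Lemma~\ref{l:key}.

(c) On $\Gamma_1\setminus\{P^*\}$ we have $\varphi>\kappa r$. Thus
\eqref{e:shift} and \eqref{e:voc} give first $z>\kappa r$ and then $\la>r$.
\end{proof}

Put $\hat\la=\la(\hP)>0$. On $\tS$ define
\begin{equation}\label{e:sing}
\delta S(\tx,K)=(pb(\tx)-c)f(\tx)-\gamma\hK\hat\la\,(\hK/K)^{\delta/\gamma}.
\end{equation}
Arcs in $N_2$ have $\dot x<0$ and cannot cross $\Gamma_3$. Since $K\to0$, they
reach $\tS$, and they do so transversally. Integrating
$\dot S=\delta S-(pb-c)K$ backwards from \eqref{e:sing} defines a $C^2$ function
$S$ on $N_2$ that satisfies \eqref{e:pde} and \eqref{e:adj}--\eqref{e:lx}.

\begin{lemma}\label{l:N2}
The two definitions of $S,\rho,\la$ agree on $\Gamma_3=N_1\cap N_2$. On $N_2$ we
have $\rho,\la>0$ and $\la_K<0$. The functions $z$ and $\la_x$ vanish on $\tS$
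and are positive on $N_2\setminus\tS$. For each $x\ge\tx$, $\la(x,K)\to0$ as
$K\to\infty$.
\end{lemma}

\begin{proof}
On $\tS$, differentiation of \eqref{e:sing} gives
$\la=\hat\la(\hK/K)^{\kappa/\gamma}$. Hence $\la_K<0$ and
$\delta S=(pb-c)f-\gamma K\la$ there. Comparison with \eqref{e:pde} gives $z=0$,
so $\la_x=0$ and $\rho=\rho(\hP)>0$. Also $z_x\dot x=\dot z=-\psi(\tx)=0$, so
$z_x=0$.

In view of \eqref{e:pde}, the two triples $(S,\rho,\la)$ agree at $\hP$. They
solve the same differential equations along $\Gamma_3$, so they agree on
$\Gamma_3$.

On $N_2\setminus\tS$ we have $\psi>0$ and $a>0$. By \eqref{e:voc} we obtain
$\rho,z,\la>0$, hence $G>0$, and then in turn $z_x>0$, $\la_x>0$ and $\la_K<0$.
Finally, if $T$ is the time needed to reach $\tS$, then
\[
\la(x,K)=\int_0^Te^{-\kappa t}z\,dt+\hat\la(\hK/K)^{\kappa/\gamma}.
\]
Here $0\le z<pb(\bx)$, and $T\to0$ as $K\to\infty$.
\end{proof}

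In $M$ we use \emph{idle arcs}, the solutions of $\dot x=F(x)$,
$\dot K=-\gamma K$. Along them $x-\sigma(K)$ grows at least at rate $F(x)$. So
the idle arc from $P\in M$ reaches $\Sigma_0\cup\tS$ transversally, at a time $T$
and a point $P'$ that depend continuously on $P$. Define
$S(P)=e^{-\delta T}S(P')$.

\begin{lemma}\label{l:M}
The function $S$ is $C^1$ on $M$ and satisfies $\delta S=F\rho-\gamma K\la$
there. On $\Sigma_0\cup\tS$ its gradient agrees with the gradient from $N$. For
$P\in M$ we have $\rho(P)>0$ and $0<\la(P)\le\la(P')$. Moreover, $z<0$ where
$x<\sigma(K)$.
\end{lemma}

\begin{proof}
The idle arc $\Gamma_4$ ending at $\hP$ divides $M$ into two closed parts,
according to whether $P'\in\Sigma_0$ or $P'\in\tS$. By transversality, $S$ is
$C^1$ on each part. It satisfies $\dot S=\delta S$ along idle arcs, which is the
stated equation.

On $\Sigma_0\cup\tS$ the function from $N$ satisfies the same equation, because
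$z=0$ in \eqref{e:pde}. The two functions thus have the same derivative in a
tangential and in a transversal direction, so their gradients agree.

The analogue of \eqref{e:rule} for idle arcs gives
\[
\dot\rho=a\rho,\qquad \dot\la=\kappa\la,\qquad \dot z=gz-\psi .
\]
Hence the gradients from the two parts agree along $\Gamma_4$, and the claims on
$\rho$ and $\la$ follow. For $t<T$ we have $x<\tx$. By \eqref{e:psi} and
\eqref{e:voc}, $z<0$ shortly before $T$. At any earlier zero we would have
$\dot z=-\psi>0$, which is impossible at the last one.
\end{proof}

The next lemma contains hypothesis (G).

\begin{lemma}\label{l:jump}
There is a continuous, strictly increasing function
$h_s:[x^*,\bx]\to[K^*,\infty)$, with $h_s(x^*)=K^*$ and $h_s>h_1$ on
$(x^*,\bx]$, whose graph $\Sigma_s$ has the following properties.
\begin{itemize}
\item[(a)] $\la=r$ on $\Sigma_s$, while $\la<r$ above $\Sigma_s$ and for
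           $x<x^*$.
\item[(b)] $z>\kappa r$ on $\Sigma_s\setminus\{P^*\}$.
\item[(c)] An arc starting on or above $\Sigma_s$ with $x>x^*$ lies strictly
           above $\Sigma_s$ for $t>0$, as long as $x>x^*$.
\item[(d)] $h_s$ is $C^1$ on $(x^*,\bx]$, except possibly at one point.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemmas~\ref{l:N1} and~\ref{l:N2}, $\la$ is continuous on $N$. It increases
strictly along horizontal segments in $N$ and decreases strictly along vertical
segments in $N\setminus\Sigma^*$. So $\la(x^*,K)\le r$, with equality only for
$K\le K^*$. It follows that $\la<r$ on $N\cap\{x<x^*\}$, and by Lemma~\ref{l:M}
also on $M$.

For $x>x^*$, the function $\la(x,\cdot)$ decreases strictly on $[h_1(x),\infty)$
from a value above $r$ to $0$. Let $h_s(x)$ be the point where it equals $r$,
and put $h_s(x^*)=K^*$. This proves (a).

If $x^*\le x_1<x_2$, then $[x_1,x_2]\times\{h_s(x_2)\}\subset N$, since $h_1$ is
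increasing. Thus $\la(x_1,h_s(x_2))<r$, which means $h_s(x_1)<h_s(x_2)$. The
function $h_s$ is bounded, and its graph is the closed set
$N\cap\{\la=r,\ K\ge K^*\}$. Hence it is continuous.

(b) The arc from $P\in\Sigma_s\setminus\{P^*\}$ stays above $\Gamma_1$ until it
reaches $x=x^*$ at a time $t_1>0$. Suppose $z(P)\le\kappa r$. Since
$\varphi>\kappa r$ on $[0,t_1)$, equations \eqref{e:shift} give $z<\kappa r$ on
$(0,t_1]$, and then $\la(t_1)>r$. This contradicts $\la(x^*,K)\le r$.

(c) By (b), $\dot\la=\kappa r-z<0$ whenever $\la=r$ and $x>x^*$.

(d) By (c), the arc $\Gamma_3$ meets $\Sigma_s$ at most once. At all other
points of $\Sigma_s\setminus\{P^*\}$ the implicit function theorem applies.
\end{proof}

Let $R_1=\{x>x^*,\ K<h_s(x)\}$. This set is open in $\Omega$, and
$\overline{R_1}=R_1\cup\Sigma^*\cup\Sigma_s$. Define
\[
W(x,K)=\begin{cases}
S(x,h_s(x))-r\,(h_s(x)-K),&(x,K)\in R_1,\\
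S(x,K),&(x,K)\in\Omega\setminus R_1 .
\end{cases}
\]
Until the end of Section~\ref{s:opt} we write $\rho=W_x$, $\la=W_K$,
$z=b(p-\rho)-c$, $z^+=\max(z,0)$ and
\[
H=\delta W-F\rho+\gamma K\la-Kz^+ .
\]

\begin{corollary}\label{c:W}
The function $W$ is nonnegative and belongs to $C^1(\Omega)$. Furthermore:
\begin{itemize}
\item[(a)] $z$ has the sign of $x-\sigma(K)$, and $z>\kappa r$ on $R_1$;
\item[(b)] $0<\la\le r$, with $\la=r$ exactly on $\overline{R_1}$;
\item[(c)] $H=0$ outside $R_1$, and $H>0$ on $R_1$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $S_K=r$ on $\Sigma_s$, we have $\nabla W(x,K)=(S_x(x,h_s(x)),r)$ on $R_1$.
At the possible exceptional point of Lemma~\ref{l:jump}(d) this holds by
continuity. On $\cS$ the function $S$ is affine in $K$ with slope $r$, and $S_x$
is constant. So $W$ and its gradient are continuous across $\Sigma_s$ and $\cS$.
The other interfaces were treated in Lemmas~\ref{l:N2} and~\ref{l:M}. Hence
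$W\in C^1(\Omega)$.

Statements (a) and (b), and $H=0$ outside $R_1$, follow from \eqref{e:pde} and
Lemmas~\ref{l:N1}--\ref{l:jump}. On $R_1$,
\[
H(x,K)=H(x,K)-H(x,h_s(x))=(h_s(x)-K)(z-\kappa r)>0 .
\]
Finally, $\delta W(x,0)\ge F\rho\ge0$ and $W_K>0$, so $W\ge0$.
\end{proof}

\section{Optimal trajectories}\label{s:opt}

Up to their boundaries, the five domains of \cite{BL} correspond to the
following sets.
\begin{description}
\item[(R1):] the set $R_1$;
\item[(R2):] $N_1\setminus\overline{R_1}$, where arcs lead to $\Sigma^*$;
\item[(R3):] the part of $M$ where idle arcs lead to $\Sigma_0$;
\item[(R4):] the part of $M$ where idle arcs lead to $\tS$;
\item[(R5):] $N_2\setminus\overline{R_1}$, where arcs lead to $\tS$.
\end{description}
It does not matter whether $\Sigma_s$ and $\Gamma_3$ intersect.

\begin{theorem}\label{t:main}
Assume (H1)--(H3), and let $\sigma$, $\hK$ and $h_s$ be as in
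Section~\ref{s:curves}.
\begin{itemize}
\item[(a)] For every $(x_0,K_0)\in\Omega$ the following process is optimal.
\begin{enumerate}
\item If $x_0\ge x^*$ and $K_0<h_s(x_0)$, the capital jumps to $h_s(x_0)$ at
      time $0$.
\item There is no further investment until the state reaches $\cS$, which
      happens at a finite time $T\ge0$. Meanwhile
      \[
      E=\begin{cases}
      0,&x<\sigma(K),\\
      f(\tx),&x=\tx\text{ and }K>\hK,\\
      K,&\text{otherwise.}
      \end{cases}
      \]
\item At time $T$ the capital is raised to $K^*$. Afterwards $(x,K)=P^*$,
      $E=K^*$ and $\mu(dt)=\gamma K^*dt$.
\end{enumerate}
\item[(b)] This is the only optimal process, up to changes of $E$ on a null set.
\item[(c)] $V=W$. In particular $V\in C^1(\Omega)$, and at every point of
$\Omega$
\[
\min\Big\{\delta V-FV_x+\gamma KV_K-K\big(b(p-V_x)-c\big)^+,\ r-V_K\Big\}=0 .
\]
\end{itemize}
\end{theorem}

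\begin{proof}
\emph{Parts (a) and (c).} We first check that the rules define a process, which
we call the candidate. After step~1 the state lies outside $R_1\cup\Sigma^*$.
Either it is $P^*$ and $T=0$, or it moves as follows. From $M$ an idle arc leads
to $\Sigma_0\cup\tS$. From $N_2$ an arc leads to $\tS$. On $\tS$ the effort
$f(\tx)<\hK$ is admissible and keeps $x=\tx$ until the state is $\hP$. From
$N_1\setminus\Gamma_1$, which contains $\Sigma_0$, an arc leads to $\Sigma^*$.
Each stage takes finite time. By Lemma~\ref{l:jump}(c) the state never enters
$R_1$.

Now take any admissible process. Let $t_e\le\infty$ be the time at which the
stock reaches $0$. Let $\Pi_t$ be the profit on $[0,t]$, and $\mu^c$ the
atomless part of $\mu$. For $t<t_e$, the chain rule for a $C^1$ function of a
path of bounded variation gives
\begin{equation}\label{e:gap}
\begin{split}
W(x_0,K_0)-\Pi_t={}&e^{-\delta t}W(x(t),K(t))
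 +\int_0^te^{-\delta s}\big(H+(Kz^+-Ez)\big)\,ds\\
&+\int_0^te^{-\delta s}(r-\la)\,\mu^c(ds)
 +\sum_{0\le s\le t}e^{-\delta s}\int_{K(s-)}^{K(s)}\big(r-\la(x(s),k)\big)\,dk .
\end{split}
\end{equation}
By Corollary~\ref{c:W}, every term on the right is nonnegative. No positive
profit is made from time $t_e$ on. Hence $\Pi\le W(x_0,K_0)$. For the candidate,
the integrals and the sum vanish, and the first term tends to $0$. So the
candidate is optimal and $V=W$. The equation in (c) follows from
Corollary~\ref{c:W}.

\medskip
\emph{Part (b).} Let $P(t)=(x(t),K(t))$ be the state of an optimal process. We
show that it equals the candidate on $[0,t_e)$; this also forces $t_e=\infty$.
The integrals and the sum in \eqref{e:gap} must vanish. This has three
consequences.
\begin{itemize}
\item[(i)] For almost all $t$, $E=K$ if $x>\sigma(K)$, and $E=0$ if
           $x<\sigma(K)$.
\item[(ii)] $P(t)\notin R_1\cup\Sigma^*$ for all $t$. Indeed, $P(t)\notin R_1$
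           for almost all $t$, hence for all $t$ by right continuity. If
           $P(t)\in\Sigma^*$, then shortly afterwards $K<K^*$ and
           $\dot x\ge F-Kb>0$, so the state would enter $R_1$.
\item[(iii)] The measure $\mu$ is carried by $\{t:\la(P(t))=r\}$. By (ii), this
           set is $\{t:P(t)\in\Sigma_s\}$.
\end{itemize}
By (ii) and (iii), $K(0)$ is the value prescribed in step~1.

We next exclude later investment on $\Sigma_s\setminus\{P^*\}$. Let $t>0$ and
$x(t)>x^*$. Choose $t_0<t$ with $x>x^*$ on $[t_0,t]$, and let
$(x^\circ,K^\circ)$ be the arc starting from $P(t_0)$ at time $t_0$. By (i),
$E=K\ge K^\circ$, so $x\le x^\circ$ on $[t_0,t]$ by comparison. From (ii),
Lemma~\ref{l:jump}(c) and the monotonicity of $h_s$ we get
\[
K(t)\ge K^\circ(t)>h_s(x^\circ(t))\ge h_s(x(t)).
\]
Thus, at positive times, $\mu$ is carried by $\{t:P(t)=P^*\}$.

Denote the stock and effort of the candidate by $\check x$ and $\check E$.
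Consider the times before $T$ and before the first visit of $P(t)$ to $P^*$. At
these times both processes have the same capital, and (i) gives
$(x-\check x)(E-\check E)\ge0$ almost everywhere. Hence
$\ddt(x-\check x)^2\le C(x-\check x)^2$ locally, so $x=\check x$ and
$E=\check E$. A first visit to $P^*$ at a time $\tau<T$ would put the candidate
on $\cS$ at time $\tau$, contrary to the definition of $T$. So the processes
agree on $[0,T)$. Then (ii) and (iii) give $P(T)=P^*$.

After time $T$, investment occurs only when $K(t)=K^*$. Hence $K\le K^*$, and
(ii) gives $x\le x^*$. Suppose that $x(t_1)=x^*$ and $x<x^*$ on $(t_1,t_2)$,
where $T\le t_1<t_2$. There is no investment on this interval, so
$E\le K^*e^{-\gamma(t-t_1)}$. By comparison, $x$ is at least the stock on the
arc from $P^*$, which exceeds $x^*$ by \eqref{e:xdd}. This contradiction shows
that $x\equiv x^*$. Therefore $E=K^*$, $K=K^*$ and $\mu(dt)=\gamma K^*dt$.
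\end{proof}

\begin{remark}
Along the optimal process, $\dot z=gz-\psi$ and $\dot\la=\kappa\la-z^+$. For
$b(x)=x$ these are the adjoint equations of \cite{BL}. Corollary~\ref{c:W} gives
the signs of $z$ and $\la-r$ stated for (R1)--(R5) in \cite[Theorem~27]{BL}.
\end{remark}

The theorem also settles the relation between impulsive and ordinary investment,
which is questioned in \cite[Section~1.3]{BL}.

\begin{corollary}
Assume (H1)--(H3). The supremum of $\Pi$ over processes with absolutely
continuous $\mu$ equals $V(x_0,K_0)$. It is attained if and only if
$(x_0,K_0)=P^*$.
\end{corollary}

\begin{proof}
Spread each pulse of the optimal process uniformly over the following time
interval of length $1/n$. Let $K_n$ be the resulting capital, and use the effort
$E_n=\min(E,K_n)$. Then $E_n\le E$, and $E_n\to E$ boundedly and almost
everywhere. The stocks satisfy $x_n\ge x$ and $x_n\to x$ locally uniformly, so
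the profits converge to $V(x_0,K_0)$. The unique optimal process contains a
pulse unless it starts at $P^*$.
\end{proof}

\section{Appendix: the role of concavity}

We show that concavity of $F$ cannot be replaced by decreasing per capita growth
together with (V4).

\begin{theorem}
Let $b(x)=x$. Assume (H1), (H3) and $F''<0$ on $(0,\bx]$. There are functions
$F_\eps$ with $F_\eps-F\in C_c^\infty(\tx,x^*)$ and $\|F_\eps-F\|_{C^1}\to0$
such that, for all small $\eps>0$, the problem with growth $F_\eps$ has the
following properties.
\begin{itemize}
\item[(a)] $F_\eps(x)/x$ is strictly decreasing, and (V4) holds with the same
           zeros $\tx$ and $x^*$.
\item[(b)] There is no continuous $h:[x^*,\bx]\to(0,\infty)$ with $h(x^*)=K^*$
           such that, for every $x_0\in(x^*,\bx]$, some optimal process from
           $(x_0,0)$ has this form: it jumps to $h(x_0)$, reaches $\Sigma^*$
           without further investment and with $E=K$ whenever $x>\tx$, and then
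           follows step~3 of Theorem~\ref{t:main}.
\end{itemize}
\end{theorem}

\begin{proof}
We use the function \eqref{e:S} and its derivatives, formed with $F_\eps$, and
put $F_0=F$. Equations \eqref{e:xdd}--\eqref{e:lx} do not depend on concavity.
Lemma~\ref{l:term} remains valid because $F_\eps=F$ near $x^*$.

For $\xi\in(\tx,x^*]$, let $C_\eps(\xi)$ be the arc with turning point
$(\xi,F_\eps(\xi)/\xi)$, taken from $x=\bx$ to $\cS$. Let $\ell_\eps(\xi)$ be
the value of $\la$ at its initial point, computed from \eqref{e:adj} with
terminal values $z=\kappa r$ and $\la=r$. As in Lemma~\ref{l:N1}, $\ell_0$ is
continuous and $\ell_0(x^*)>r$. Fix $x_1\in(\tx,x^*)$ with $\ell_0>r$ on
$[x_1,x^*]$.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi''\ge0$ on $[0,\infty)$ and
$\chi''(0)>0$, and set
\[
F_\eps(x)=F(x)+\eps^{5/4}\chi\big((x-x_1)/\eps\big).
\]
Then $\|F_\eps-F\|_{C^1}=O(\eps^{1/4})$.

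For the unperturbed problem $f'<0$ and $g=\delta-xf'>0$. Thus $\psi$ and
$\psi_*$ are negative where $a\le0$, and Lemma~\ref{l:levels} gives (V4). The
strict inequalities $f'<0$ and $\psi>0>\psi_*$ near $x_1$ involve only $F$ and
$F'$, so they persist. This proves (a).

The arcs $C_\eps(\xi)$, $x_1\le\xi\le x^*$, have uniformly bounded durations and
lie in a fixed compact subset of $\Omega$. Let $\eps_n\to0$ and $\xi_n\to\xi$,
and measure time from the turning point. The initial times of these arcs
converge by transversality. Their final times converge because the limit arc
meets $\cS$ only once. Since \eqref{e:adj} involves only $F_\eps$ and $F_\eps'$,
we get $\ell_{\eps_n}(\xi_n)\to\ell_0(\xi)$. Hence, for small $\eps$,
\begin{equation}\label{e:ell}
\ell_\eps>r\quad\text{on }[x_1,x^*].
\end{equation}

Suppose that a function $h$ as in (b) exists. Let $\xi(x_0)$ be the minimal
stock on the arc from $(x_0,h(x_0))$. Then $\xi(x^*)=x^*$, and $\xi(x_0)<x^*$
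for $x_0>x^*$ because the process reaches $\Sigma^*$. Once $K<K^*$, the stock
increases wherever $x\le x^*$. So the minimum is attained in a time interval
independent of $x_0$, and $\xi$ is continuous.

If $x_0>x^*$ and $\xi(x_0)\ge x_1$, the optimal process follows the arc all the
way to $\Sigma^*$. For $K$ near $h(x_0)$, the number $S(x_0,K)-rK$ is the profit
of an admissible process from $(x_0,0)$. Optimality therefore gives
\begin{equation}\label{e:soc}
\la=r\quad\text{and}\quad\la_K\le0\qquad\text{at }(x_0,h(x_0)).
\end{equation}
Together with \eqref{e:ell}, this rules out $\xi(\bx)\ge x_1$. Hence
$\xi(x_0)=x_1$ for some $x_0\in(x^*,\bx)$, and $P=(x_0,h(x_0))$ lies on
$C_\eps(x_1)$.

Applying \eqref{e:voc} to the three equations in \eqref{e:zx} and \eqref{e:lx}
gives $-\la_K(P)=\int_0^Tk(t)G(t)\,dt$, where
\[
k(t)=2\iint_{0<s<u<t}x(s)\exp\Big(-(\kappa+\gamma)s
-\int_s^u(\kappa-F_\eps'+K)-\int_u^t(g-F_\eps'+K)\Big)\,ds\,du .
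\]
All bounds below are uniform in $\eps$ and $x_0$. The kernel $k$ is nonnegative
and bounded. The turning time $t_*$ is bounded away from $0$, because
$x_0>x^*>x_1$. So $k$ has a positive lower bound near $t_*$. By \eqref{e:adj},
$\rho$ lies between two positive constants, and
\[
G=-\eps^{-3/4}x\rho\,\chi''\big((x-x_1)/\eps\big)+O(1).
\]
Along the arc, $0\le x-x_1\le C(t-t_*)^2$. The factor $\chi''$ is therefore
nonnegative throughout, and it exceeds $\chi''(0)/2$ for
$|t-t_*|\le c_1\eps^{1/2}$, with some $c_1>0$. Consequently
\[
\la_K(P)\ge c_2\,\eps^{-1/4}-C'
\]
with $c_2>0$. For small $\eps$ this contradicts \eqref{e:soc}.
\end{proof}

\end{document}
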